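# Minimax source estimation for deficient and degenerate linear partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a linear equation $\mathscr Lu=\Theta$ is observed in small Gaussian white noise. The source $\Theta$ belongs to an anisotropic Hölder class and is to be estimated at an interior point. Chow, Ibragimov and Khasminskii found the minimax rate under nondeficiency conditions on $\mathscr L$. For an arbitrary operator with smooth coefficients, we solve the problem at all points outside a countable union of hypersurfaces. We solve it at every point if $\mathscr L$ is a polynomial in bracket-generating vector fields parallel to the coordinate axes and its adjoint is maximally hypoelliptic. The rate is then given by an explicit integral and may contain a logarithm. A further family of operators, whose rates we also determine, shows that maximal hypoellipticity cannot be omitted and that no algorithm computes the minimax exponent in general.

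*Mathematics Subject Classification (2020):* 62G05, 62G20, 35R30, 35H20

## 1. Introduction

To recover the right-hand side of a differential equation from a measured solution one has to differentiate the data, and this is ill posed in the sense of Hadamard. If the measurement error is random, the instability can be measured by the rate at which the minimax risk tends to zero. For a linear functional on a convex class this rate is that of a modulus of continuity; see Ibragimov and Khasminskii [12] and Donoho [5]. The difficulty lies in evaluating the modulus. Donoho and Low [6] did this for problems that can be renormalized by dilations.

Chow, Ibragimov and Khasminskii [2] studied the equation
$$\mathscr Lu=\sum_{|j|\le n}a_j(x)\partial^ju=\Theta(x),\qquad x\in D\subset\mathbb R^d, \tag{1.1}$$
where $u$ is observed in white noise of intensity $\varepsilon$ and $\Theta$ has smoothness $\beta_i$ in the variable $x_i$. They showed that kernel estimators of $\Theta(x_0)$ converge at the rate
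$$\varepsilon^{\kappa_*},\qquad \kappa_*=\frac{2}{2+\rho+2n/\beta_{\min}},\qquad \rho=\sum_i\beta_i^{-1}. \tag{1.2}$$
They proved this rate optimal for *nondeficient* operators, in which the coefficient of every $\partial_i^n$ is nonzero at $x_0$. They also treated operators in which one variable enters separately and to a lower order, again with nonvanishing leading coefficients. To our knowledge these are still the most general results on this problem. Degeneracy is known to change minimax rates in other models: regression with a degenerate design [9], spatially inhomogeneous inverse problems under global loss [18], and averages of the conductivity in the Darcy problem [14].

As an example of what is not covered, take the stationary diffusion equation
$$\partial_t^2u+t^2\partial_y^2u=\Theta(t,y),\qquad \beta=(4,1),\quad x_0=(0,0). \tag{1.3}$$
Here [2] gives the upper bound $\varepsilon^{8/29}$ and no lower bound. Rescaling the coefficient $t^2$ together with the kernel improves this to $\varepsilon^{8/25}$. We shall see that the minimax rate is faster still, namely $\varepsilon^{4/11}$. Most of the information about $\Theta(0)$ comes from a layer much thinner than the usual smoothing window.

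We consider operators with smooth real coefficients and prove three results.

First, for every such operator, and at every point outside a countable union of hypersurfaces, the minimax rate is obtained from (1.2) on replacing $n/\beta_{\min}$ by $\max\{\sum_ij_i/\beta_i:a_j(x_0)\ne0\}$. (If all coefficients vanish at such a point, then $\Theta(x_0)=0$.) This is Theorem 4.1. It contains both rates of [2] and gives a necessary and sufficient condition for (1.2) to be optimal. Its proof refines the scaling argument of [2] and [6].

Second, Theorems 5.1 and 5.2, which are the main results, treat degenerate points, where scaling fails. They give the minimax rate at every point and for every $\beta$ when $\mathscr L$ is a polynomial in weighted fields $f_k(x)\partial_{i(k)}$ satisfying Hörmander's bracket condition and $\mathscr L^*$ is maximally hypoelliptic. The order and the dimension are arbitrary, and the $f_k$ need not be homogeneous or analytic. The estimator weights the data by their local precision and removes bias by extrapolation in the bandwidth, a device used for density estimation in [20]. The lower bound uses duality and a stopping-time partition in the spirit of Fefferman [7]. The cells of the partition play the role of the balls of Franchi and Lanconelli [8] and of Nagel, Stein and Wainger [17].

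Third, Theorem 6.1 gives the rates for a family of operators in which the answer depends on the solvability of a Diophantine equation. Hence no computable formula covers all operators at all points.

Section two states the problem and section three collects three lemmas. Sections four, five and six contain the three results, with remarks and examples. Section seven describes what is left open.

## 2. Statement of problem

The coefficients in (1.1) are real and of class $C^\infty$, and $\mathscr L^*$ is the formal adjoint. We take $x_0=0$ and fix an open ball $O$ centered at $0$ with $\overline O\subset D$. The inner product and norm of $L_2$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $\beta_i>0$ and let $\bar\beta_i$ be the largest integer strictly less than $\beta_i$. The class $\Sigma=\Sigma(\beta,L,O)$ consists of the continuous functions on $O$ that have $\bar\beta_i$ derivatives in $x_i$ and satisfy
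$$|\partial_i^{\bar\beta_i}\Theta(x+se_i)-\partial_i^{\bar\beta_i}\Theta(x)|\le L|s|^{\beta_i-\bar\beta_i},\qquad x,\ x+se_i\in O,\quad i=1,\dots,d .$$
A function $u\in L_2(D)$ is *admissible* if the distribution $\mathscr Lu$ agrees on $O$ with some $\Theta\in\Sigma$. One observes
$$V_\varepsilon(dx)=u(x)\,dx+\varepsilon W(dx), \tag{2.1}$$
where $W$ is Gaussian white noise on $D$.

We call $\psi_\varepsilon$ *attainable* if there are linear estimators $\hat\Theta_\varepsilon$ such that, for small $\varepsilon$ and all admissible $u$,
$$E_u|\hat\Theta_\varepsilon-\Theta(0)|^2\le C\psi_\varepsilon^2. \tag{2.2}$$
We call it the *minimax rate* if in addition, for some $c>0$, all small $\varepsilon$ and every estimator $T_\varepsilon$,
$$\sup_{u\in C_c^\infty(O)\ \text{admissible}}P_u\{|T_\varepsilon-\Theta(0)|\ge c\psi_\varepsilon\}\ge\tfrac14 . \tag{2.3}$$
Linear estimators are Gaussian. Therefore (2.2) and (2.3) imply optimality in the form used in [2]:
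$$\inf_{T_\varepsilon}\sup_uE_u\,\ell\big((T_\varepsilon-\Theta(0))/\psi_\varepsilon\big)\asymp1 .$$
Here $\ell$ is any even loss that is nondecreasing on $[0,\infty)$, vanishes only at $0$, and is at most $Ce^{\lambda s^2}$ with $\lambda$ small enough. The functions in (2.3) vanish near $\partial D$. So the lower bounds also hold under prescribed initial or boundary conditions, after adding a fixed solution of the homogeneous equation.

## 3. Preliminary results

Put $w_i=1/\beta_i$, so that $\rho=\sum w_i$. For small $h>0$ let
$$r_i=h^{w_i},\qquad B_h=\prod_i[-r_i,r_i],\qquad x/r=(x_1/r_1,\dots,x_d/r_d).$$
Constants $C,c>0$ never depend on $h$, $\varepsilon$ or $\Theta$.

Let $\Gamma$ be the set of multi-indices with $\gamma_i\le\bar\beta_i$ for all $i$. Choose $K_\gamma\in C_c^\infty((-1,1)^d)$ with $\int z^{\gamma'}K_\gamma\,dz=\delta_{\gamma\gamma'}$ for $\gamma,\gamma'\in\Gamma$. The kernels
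$$K_{\gamma,h}(x)=h^{-\rho-\langle\gamma,w\rangle}K_\gamma(x/r)$$
satisfy the same moment conditions.

**Lemma 3.1.** *Let $g$ be supported in $B_h$, with $\int g=1$ and $\int x^\gamma g=0$ for $\gamma\in\Gamma\setminus\{0\}$. Then $|(g,\Theta)-\Theta(0)|\le Ch\|g\|_{L_1}$ for all $\Theta\in\Sigma$.*

*Proof.* Let $P_i$ be polynomial interpolation in $x_i$ at the nodes $lr_i/(\bar\beta_i+1)$, $0\le l\le\bar\beta_i$. Its norm on $C(B_h)$ does not depend on $h$, and Taylor's formula gives $|\Theta-P_i\Theta|\le Cr_i^{\beta_i}=Ch$. By the identity
$$1-P_1\cdots P_d=\sum_iP_1\cdots P_{i-1}(1-P_i), \tag{3.1}$$
the polynomial $P_1\cdots P_d\Theta$ is within $Ch$ of $\Theta$ on $B_h$. Its integral against $g$ is its value at $0$, which is $\Theta(0)$. □

The next lemma is the usual reduction to two analytic problems; compare [12], [5].

**Lemma 3.2.** *Let $A(h)\asymp h^a|\log h|^b$ with $a,b\ge0$, and put*
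$$\psi_\varepsilon=\big(\varepsilon\,|\log\varepsilon|^{-b}\big)^{1/(1+a)}. \tag{3.2}$$

*(i) The rate $\psi_\varepsilon$ is attainable if for small $h$ there are $g_h\in C_c^n(O)$ with*
$$\sup_{\Theta\in\Sigma}|(g_h,\Theta)-\Theta(0)|\le Ch,\qquad\|\mathscr L^*g_h\|\le C/A(h).$$

*(ii) The bound (2.3) holds if for small $h$ there are $u_h\in C_c^\infty(O)$ with*
$$\|u_h\|\le CA(h),\qquad \mathscr Lu_h(0)\ge\tfrac12,\qquad ch\,\mathscr Lu_h\in\Sigma .$$

*Proof.* Take $h=\psi_\varepsilon$, so that $hA(h)\asymp\varepsilon$. In (i), the estimator
$$\hat\Theta_\varepsilon=\int\mathscr L^*g_h(x)\,V_\varepsilon(dx)$$
has mean $(g_h,\Theta)$ and standard deviation $\varepsilon\|\mathscr L^*g_h\|\le Ch$.

In (ii), the function $v=c'hu_h$ is admissible and $\|v\|\le\varepsilon$ if $c'$ is small. By the Neyman–Pearson lemma, the error probabilities of any test between $u=0$ and $u=v$ add up to at least $2P\{N(0,1)>1/2\}>1/2$. The two values of $\Theta(0)$ differ by at least $c'h/2$, which gives (2.3). □

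**Lemma 3.3.** *Let $G(x,r)$ be semialgebraic on $\mathbb R^d\times(0,1)^d$ and integrable in $x$ for every $r$. For every $T$, as $h\to0$, the integral $\int G(x,h^{w_1},\dots,h^{w_d})\,dx$ equals $O(h^T)$ plus a finite linear combination of functions $h^e(\log h)^l$ with $e\in\mathbb R$ and $l\in\{0,1,\dots\}$.*

*Proof.* By [4] (see also [3, Theorem 1.3]), $\int G(x,r)\,dx$ is a finite sum of products of globally subanalytic functions of $r$ and logarithms of positive such functions. After the substitution $r_i=h^{w_i}$, a globally subanalytic function becomes definable in the real field with restricted analytic functions and real powers.

Miller [16] proved that, for small $h$, such a function of one variable is either zero or of the form $h^{e_0}F(h^{e_1},\dots,h^{e_k})$. Here $e_1,\dots,e_k>0$, $F$ is analytic at $0$, and $F(0)\ne0$. If the function is positive, its logarithm is $e_0\log h+(\log F)(h^{e_1},\dots,h^{e_k})$. It remains to truncate the Taylor series of the functions $F$ and $\log F$. □

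## 4. Source estimation at ordinary points

With the convention $\max\emptyset=-\infty$, define
$$\sigma_0=\max\{\langle j,w\rangle:a_j(0)\ne0\},\qquad \sigma=\max\{\langle j-\gamma,w\rangle:\partial^\gamma a_j(0)\ne0\}.$$
Clearly $\sigma_0\le\sigma$. We call the point *ordinary* if $\sigma_0=\sigma$, and *degenerate* otherwise.

**Theorem 4.1.** *Let $\mathscr L$ be any operator (1.1) with smooth coefficients.*

*(a) If $\sigma+\rho/2<0$, then $\Theta(0)=0$ for every admissible $u$. Otherwise the rate*
$$\varepsilon^\kappa,\qquad\kappa=2(2+\rho+2\sigma)^{-1}, \tag{4.1}$$
*is attainable.*

*(b) If $\sigma=\sigma_0>-\infty$, then (4.1) is the minimax rate.*

*(c) The degenerate points of $D$ lie in a countable union of smooth hypersurfaces that does not depend on $\beta$.*

*Proof.* In the variables $z=x/r$, the operator $h^\sigma\mathscr L$ has the coefficients
$$h^{\sigma-\langle j,w\rangle}a_j(r_1z_1,\dots,r_dz_d).$$
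By Taylor's formula and the definition of $\sigma$, they are bounded in every $C^k([-1,1]^d)$ as $h\to0$. If $\sigma=-\infty$, this holds with any real number in place of $\sigma$. Hence
$$\|\mathscr L^*K_{0,h}\|\le Ch^{-\sigma-\rho/2}.$$
If $\sigma+\rho/2<0$, it follows that $\Theta(0)=\lim(u,\mathscr L^*K_{0,h})=0$. Otherwise Lemmas 3.1 and 3.2(i) apply with $A(h)=h^{\sigma+\rho/2}$. This proves (a).

For (b), take $j$ with $a_j(0)\neq0$ and $\langle j,w\rangle=\sigma$. Let $\varphi\in C_c^\infty((-1,1)^d)$ equal $z^j/(j!\,a_j(0))$ near $0$, and put $u_h=h^\sigma\varphi(x/r)$. Then $\mathscr Lu_h(0)=1$ and $\|u_h\|=CA(h)$. As a function of $z$, $\mathscr Lu_h$ is bounded in every $C^k$, so $ch\mathscr Lu_h\in\Sigma$. Lemma 3.2(ii) applies.

For (c), note that at a degenerate point some $a_j$ has a zero of finite order. The point therefore lies on one of the hypersurfaces $\{\partial^\gamma a_j=0,\ \nabla\partial^\gamma a_j\ne0\}$. □

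**Corollary 4.1.** *The rate (1.2) is minimax if and only if $a_j(0)\ne0$ for some $j$ with $|j|=n$ that involves only variables with $\beta_i=\beta_{\min}$.*

*Proof.* If there is such a $j$, then $\sigma=\sigma_0=n/\beta_{\min}$. If not, then $\sigma<n/\beta_{\min}$, and (a) gives a faster rate. □

*Remark 4.1.* Under the conditions of Theorem 4.2 or Theorem 5.1 of [2] (with Condition A there), the point is ordinary and (4.1) is the rate found there. In those cases all $a_j$ with $\langle j,w\rangle>\sigma_0$ vanish identically. Our proof then uses only $a_j\in C^{|j|}$ for the upper bound, as in [2]. For the lower bound it uses also $a_j\in C^{\lceil\beta_{\max}\rceil}$, in order to place the sources of the test functions in $\Sigma$.

*Example 4.1.* For constant coefficients every point is ordinary. For instance, $\partial_1\partial_2$ has $\sigma=w_1+w_2$. For the Kolmogorov operator $\partial_v^2+v\partial_y-\partial_t$, every point with $v\neq0$ is ordinary, with $\sigma=\max(2w_v,w_y,w_t)$. The lower bounds of [2] cover neither operator.

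## 5. Estimation problems with degeneracy

Let $X_k$ be finitely many smooth real vector fields, not all zero at the origin, with positive integer weights $\nu_k$. For a word $I=(k_1,\dots,k_l)$ write $X_I=X_{k_1}\cdots X_{k_l}$ and $\nu(I)=\nu_{k_1}+\dots+\nu_{k_l}$. Let $m$ be a common multiple of the weights, and suppose that near $0$
$$\mathscr L=\sum_{\nu(I)\le m}c_I(x)X_I,\qquad c_I\in C^\infty. \tag{5.1}$$
Since $X_k^*=-X_k-\operatorname{div}X_k$, the adjoint has the same form.

Put $N=\lceil m\beta_{\max}/\beta_{\min}\rceil$. Applying the operators $X_I$ to the coordinate functions, define
$$\mu_h(x)=\max_{1\le i\le d}\ \max_{1\le\nu(I)\le N}\left(\frac{|X_Ix_i|}{r_i}\right)^{1/\nu(I)},\qquad A(h)^2=\int_{B_h}\mu_h(x)^{-2m}\,dx. \tag{5.2}$$
Informally, $1/\mu_h(x)$ is the distance along the fields needed to cross the window $B_h$ from $x$. The rate will be the order of the solution $h$ of $hA(h)=\varepsilon$.

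**Theorem 5.1.** *For every operator (5.1) and every $\beta$ there are $a>0$ and $b\in\{0,\frac12,1,\dots\}$ such that $A(h)\asymp h^a|\log h|^b$. The rate*
$$\psi_\varepsilon=\big(\varepsilon|\log\varepsilon|^{-b}\big)^{1/(1+a)} \tag{5.3}$$
*is attainable.*

*Proof.* Since some $X_k(0)\ne0$, on $B_h$ we have
$$ch^{-w_{\min}/m}\le\mu_h\le Ch^{-w_{\max}}. \tag{5.4}$$
The choice of $N$ then gives $\mu_h^Nr_i\ge c$. Consequently, for every nonempty word, including those with $\nu(I)>N$,
$$|X_Ix_i|\le C_I\,\mu_h^{\nu(I)}r_i\quad\text{on }B_h. \tag{5.5}$$

*Step 1: a smooth weight.* For $1\le\nu(I)\le N$ let $p_{I,i}$ be a Taylor polynomial of $X_Ix_i$ at $0$. Take its degree so large that $|X_J(X_Ix_i-p_{I,i})|\le r_i$ on $B_h$ for small $h$ and $0\le\nu(J)\le m$. Put
$$\Phi=1+\sum_{I,i}\Big(\frac{p_{I,i}}{r_i}\Big)^{2N!/\nu(I)},\qquad\chi(z)=\prod_i(1-z_i^2)_+^{m+n+1},\qquad G_h=\chi(x/r)\,\Phi^{-m/N!}.$$
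On $B_h$ we have $\Phi\asymp\mu_h^{2N!}$. By (5.5), $|X_Jp_{I,i}|/r_i\le C\mu_h^{\nu(I)+\nu(J)}$. The product and chain rules give, for $\nu(J)\le m$,
$$|X_J\Phi|\le C\Phi\mu_h^{\nu(J)},\qquad|X_J\chi(x/r)|\le C\mu_h^{\nu(J)},\qquad|X_JG_h|\le C\mu_h^{\nu(J)-2m}.$$
Thus $|\mathscr L^*G_h|\le C\mu_h^{-m}$, and
$$\|\mathscr L^*G_h\|\le CA(h). \tag{5.6}$$

*Step 2: its moments.* Let $M_\gamma(h)=\int x^\gamma G_h$. The function $G_h$ is semialgebraic in $(x,r)$, so Lemma 3.3 applies to each $M_\gamma$. Since $\mu_{2h}\asymp\mu_h$, and the cutoff in $G_{2h}$ is bounded below on $B_h$,
$$cM_0(h)\le A(h)^2\le CM_0(2h).$$
By (5.4), $ch^{\rho+2mw_{\max}}\le M_0(h)\le Ch^\rho$. So $M_0$ has a leading term,
$$M_0(h)\sim c_0h^{2a}|\log h|^{2b},\qquad c_0>0,\quad a>0,\quad 2b\in\{0,1,\dots\}.$$
This proves the first assertion.

*Step 3: removal of the bias.* Choose $C_1>0$ such that $\|K_{\gamma,h}\|_{L_1}+\|\mathscr L^*K_{\gamma,h}\|\le h^{-C_1}$ for $\gamma\in\Gamma$. Expand the moments $M_\gamma$, $\gamma\in\Gamma\setminus\{0\}$, up to $O(h^T)$, where $T=2a+C_1$. Because $|M_\gamma|\le h^{w_{\min}}M_0$, every term $h^e(\log h)^l$ that occurs has $e>2a$.

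Let $\pi(s)=\sum_j\pi_js^j$ be the product of the factors $(s-2^{-e})^{l+1}$ over these finitely many terms. The operation $f\mapsto\sum_j\pi_jf(2^{-j}h)$ annihilates each of the terms, while $\pi(2^{-2a})\ne0$. Hence
$$\sum_j\pi_jM_\gamma(2^{-j}h)=O(h^T)\quad(\gamma\ne0),\qquad\sum_j\pi_jM_0(2^{-j}h)\sim\pi(2^{-2a})M_0(h).$$
Define
$$\tilde g_h=\frac{\sum_j\pi_jG_{2^{-j}h}}{\sum_j\pi_jM_0(2^{-j}h)},\qquad g_h=\tilde g_h-\sum_{\gamma\in\Gamma\setminus\{0\}}\Big(\int x^\gamma\tilde g_h\Big)K_{\gamma,h}.$$
We have $\|\tilde g_h\|_{L_1}\le C$ and, by (5.6), $\|\mathscr L^*\tilde g_h\|\le C/A(h)$. The coefficients of the correction are $O(h^{C_1})$, so $g_h$ obeys the same bounds. It also satisfies the moment conditions of Lemma 3.1 exactly. Lemma 3.2(i) completes the proof. □

For the lower bound we impose three conditions.

**Condition C1.** Each field is parallel to a coordinate axis: $X_k=f_k(x)\partial_{i(k)}$. Several fields may have the same direction.

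**Condition C2.** The fields and their iterated brackets span $\mathbb R^d$ at $0$.

**Condition C3.** The adjoint is maximally hypoelliptic near $0$. That is, if $U$ is a small ball about $0$ and $g$ is a distribution on $U$ with $\mathscr L^*g\in L_2^{\rm loc}(U)$, then $X_Ig\in L_2^{\rm loc}(U)$ for $0\le\nu(I)\le m$.

**Theorem 5.2.** *If the operator (5.1) satisfies C1–C3, then (5.3) is the minimax rate for every $\beta$.*

The proof needs three lemmas, in which C1 and C2 are assumed. A *box* $R\subset B_h$ is a product of intervals, whose lengths we denote by $\delta_1,\dots,\delta_d$. Write $|f|_R=\sup_R|f|$ and
$$s_i(R)=\max_{k:\,i(k)=i}\big(|f_k|_R/\delta_i\big)^{1/\nu_k}.$$
Halving $R$ in direction $i$ at most doubles $s_i$ and does not increase any other $s_j$. To *refine with threshold $s$* means the following: as long as some box has $s_i(R)<s$ for some $i$, halve it in such a direction. Put $w^*=w_{\max}+1$.

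**Lemma 5.1.** *There is $C_0$ such that, for small $h$, every box obtained from $B_h$ by successive refinements with thresholds at most $h^{-w^*}$ has all its sides at least $h^{C_0}$. In particular these refinements terminate.*

*Proof.* We first number the coordinates so that, for each $i$, there are $k$ and $\gamma$ with
$$i(k)=i,\qquad\partial^\gamma f_k(0)\ne0,\qquad\gamma_j=0\ \text{ for }j\ge i. \tag{5.7}$$
Choose the coordinates one at a time, and suppose that the choice stops at a proper subset $J$, possibly empty. Let $\mathbb R^J$ be the corresponding coordinate subspace. Consider the fields whose components outside $J$, restricted to $\mathbb R^J$, vanish to infinite order at $0$. They form a Lie algebra, by the formula for the bracket. This algebra contains every $X_k$, and all its members are tangent to $\mathbb R^J$ at $0$. This contradicts C2.

Take the mixed finite difference of $f_k$ of order $\gamma$ across a box $R\subset B_h$. By (5.7), this gives $|f_k|_R\ge c\delta^\gamma$. So $R$ can be halved in direction $i$ only if $\delta_i\ge ch^{mw^*}\delta^\gamma$. The right-hand side involves only $\delta_1,\dots,\delta_{i-1}$, and the lemma follows by induction on $i$. □

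Call a box *thick* if all its sides are at least $h^{C_0}$. Fix Taylor polynomials $p_k$ of $f_k$ at $0$, of a degree so large that for small $h$
$$|\partial^\gamma(f_k-p_k)|\le h^{C_0}\quad\text{on }B_h,\qquad|\gamma|\le N. \tag{5.8}$$

**Lemma 5.2.** *Fix a sufficiently large $s_0$. For small $h$, the window $B_h$ can be partitioned into finitely many thick boxes $R$, with numbers $s_R\ge s_0$, such that:*

*(i) $\delta_i=2r_i$ for at least one $i$;*

*(ii) $s_i(R)\ge s_R$ for all $i$;*

*(iii) $\mu_h\le Cs_R$ on $R$.*

*Proof. Step 1.* Let $R$ be thick and $i=i(k)$. Let $R'\subset R$ be a box with $\delta_j'\ge2^{-l}\delta_j$ for all those $j$ for which $\delta_j>\delta_i$. We claim that
$$|f_k|_R\le\Lambda_l\big(|f_k|_{R'}+\delta_i\big), \tag{5.9}$$
where $\Lambda_l\ge1$ does not depend on the boxes or on $h$.

Enlarge $R'$ to a box $R''$ by taking the whole side of $R$ in each direction with $\delta_j\le\delta_i$. Since $f_k$ is Lipschitz, $|f_k|_{R''}\le|f_k|_{R'}+C\delta_i$. Equivalence of norms on polynomials of bounded degree gives $|p_k|_R\le C_l|p_k|_{R''}$. Together with (5.8), this proves (5.9).

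*Step 2.* There are $K\ge4$ and $s_*$ with the following property. Let $R$ be thick, with $\min_is_i(R)\ge s\ge s_*$, and refine it with threshold $2s$. Then every box $R'$ that arises satisfies
$$s_i(R')\ge2s_i(R)/K,\qquad i=1,\dots,d. \tag{5.10}$$

To see this, take the directions in order of decreasing $\delta_i$. Suppose that each direction before $i$ is halved at most $l$ times along any chain of boxes. For the first direction take $l=0$. Choose $k$ attaining the maximum in $s_i(R)$. If $s_*\ge2\Lambda_l$, then $|f_k|_R\ge2\Lambda_l\delta_i$, and (5.9) gives $|f_k|_{R'}\ge|f_k|_R/(2\Lambda_l)$. Therefore
$$s_i(R')\ge\frac{s_i(R)}{2\Lambda_l}\Big(\frac{\delta_i}{\delta_i'}\Big)^{1/m}.$$
So direction $i$ is halved only while $\delta_i/\delta_i'<(4\Lambda_l)^m$, and the number of such halvings is bounded in terms of $l$. After $d$ steps we have used $d$ fixed constants $\Lambda_l$. Let $K=s_*$ be four times the largest of them.

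*Step 3.* Let $s_0\ge s_*$. Say that a box is *of level $s$* if

- $s_i(R)\ge s$ for all $i$;
- $s_i(R)\le2s$ in every direction that has ever been halved;
- some direction has never been halved.

Refine $B_h$ with threshold $s_0$. Some $f_k(0)$ is nonzero, so for small $h$ the direction $i(k)$ is not halved. The resulting boxes are thus of level $s_0$.

Let $R$ be of level $s$. If $\max_is_i(R)\le Ks$, put $R$ in the partition, with $s_R=s$. Otherwise some direction has $s_i(R)>Ks$, and this direction has never been halved. Refine $R$ with threshold $2s$. By (5.10) the same direction is still not halved, so the new boxes are of level $2s$.

A direction that has never been halved has $s_i(R)\le Ch^{-w_{\max}}$. Hence all thresholds stay below $h^{-w^*}$. The procedure therefore ends, and all boxes are thick by Lemma 5.1. This proves (i) and (ii).

*Step 4.* Map a box $R$ of the partition affinely onto the unit cube. In the new variables the field $s_R^{-\nu_k}X_k$ has the coefficient $f_k/(s_R^{\nu_k}\delta_{i(k)})$, which is bounded by $K^m$. By (5.8) and equivalence of norms on polynomials, its derivatives up to order $N$ are bounded too. Thus
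$$|X_Ix_i|\le Cs_R^{\nu(I)}\delta_i\le2Cs_R^{\nu(I)}r_i,\qquad1\le\nu(I)\le N,$$
which is (iii). □

Put $n_k=m/\nu_k$ and
$$\mathscr Dg=\sum_k\big|f_k^{n_k}\partial_{i(k)}^{n_k}g\big|.$$

**Lemma 5.3.** *Let $s_0$ be sufficiently large, and let $R$ be a thick box with $\min_is_i(R)\ge s\ge s_0$. Suppose that $g$ and the distributions $f_k^{n_k}\partial_{i(k)}^{n_k}g$ belong to $L_2(R)$. Then some polynomial $P$, of degree less than $m$ in each variable, satisfies*
$$\|g-P\|_{L_2(R)}\le Cs^{-m}\|\mathscr Dg\|_{L_2(R)}.$$

*Proof.* Write $R=\prod S_i$ and number the directions so that $\delta_1\ge\dots\ge\delta_d$. Number the fields so that $X_i=f_i\partial_i$ attains the maximum in $s_i(R)$. Then $|p_i|_R\ge(s^{\nu_i}-1)\delta_i$ by (5.8).

There is a box $\prod S_i'\subset R$, with sides $\tau\delta_i$, on which $|p_i|\ge c|p_i|_R$ for all $i$. The constants $\tau$ and $c$ depend only on $d$ and the degrees. Indeed, pass to the unit cube and normalize each polynomial to have supremum norm one. By compactness, the supremum norm of their product is bounded below. Where that supremum is attained, each factor is bounded below, and the factors have bounded gradients.

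Let $R_i=S_1'\times\dots\times S_{i-1}'\times S_i\times\dots\times S_d$. Every point of $R_i$ is within $d\delta_i$ of $\prod S_j'$. So on $R_i$, if $s_0$ is large,
$$|f_i|\ge(cs^{\nu_i}-C)\delta_i\ge\tfrac c2s^{\nu_i}\delta_i .$$
It follows that $\delta_i^{n_i}\|\partial_i^{n_i}g\|_{L_2(R_i)}\le Cs^{-m}\|\mathscr Dg\|_{L_2(R)}$.

Let $P_i$ act in $x_i$ as the orthogonal projection of $L_2(S_i')$ onto the polynomials of degree less than $n_i$, followed by extension of the polynomial to $S_i$. It is uniformly bounded from $L_2(S_i')$ to $L_2(S_i)$. Taylor's formula on almost every line gives
$$\|g-P_ig\|_{L_2(R_i)}\le C\delta_i^{n_i}\|\partial_i^{n_i}g\|_{L_2(R_i)}.$$
The product $P_1\cdots P_{i-1}$ is bounded from $L_2(R_i)$ to $L_2(R)$. The lemma now follows from (3.1), with $P=P_1\cdots P_dg$. □

*Proof of Theorem 5.2.* Choose $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$ and $\int z^l\theta\,dz=0$ for $0\le l<m$. Put $\Theta_h=\prod_i\theta(x_i/r_i)$. We shall solve $\mathscr Lu=\Theta_h$ approximately, with $\|u\|\le CA(h)$.

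Fix a small ball $U\subset O$ about $0$ and an integer $S>d/2+\lceil\beta_{\max}\rceil$. The distributions $g\in H^{-S}(U)$ with $\mathscr L^*g\in L_2(U)$ form a Hilbert space $Z$ under the graph norm. For $X=f\partial_i$ and $f'=\partial_if$, induction gives
$$f^l\partial_i^l=(X-(l-1)f')\cdots(X-f')X .$$
Hence C3 and the closed graph theorem show that, on a fixed smaller ball $U'$, every $g\in Z$ is square integrable and
$$\|\mathscr Dg\|_{L_2(U')}\le C\|g\|_Z .$$

Take the partition of Lemma 5.2. Each box crosses the whole window in some direction. So on each box $\Theta_h$ is orthogonal to all polynomials of degree less than $m$ in each variable. Lemma 5.3, the Cauchy–Schwarz inequality and Lemma 5.2(iii) give
$$|(g,\Theta_h)|\le C\sum_R|R|^{1/2}s_R^{-m}\|\mathscr Dg\|_{L_2(R)}\le C\Big(\sum_R|R|s_R^{-2m}\Big)^{1/2}\|g\|_Z\le CA(h)\|g\|_Z . \tag{5.11}$$

In $L_2(U)\times H_0^S(U)$ consider the subspace $\{(u,\mathscr Lu):u\in C_c^\infty(U)\}$. A functional $(v,g)\in L_2(U)\times H^{-S}(U)$ annihilates it exactly when $v=-\mathscr L^*g$, and its norm is then $\|g\|_Z$. By (5.11) and the Hahn–Banach theorem, the distance from $(0,\Theta_h)$ to the subspace is at most $CA(h)$. Thus there is $u_h\in C_c^\infty(U)$ with
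$$\|u_h\|+\|\mathscr Lu_h-\Theta_h\|_{H^S}\le CA(h).$$
Since $A(h)\to0$, the Sobolev embedding shows that $\mathscr Lu_h-\Theta_h\to0$ in $C^{\lceil\beta_{\max}\rceil}$. Therefore $\mathscr Lu_h(0)\to1$ and $ch\mathscr Lu_h\in\Sigma$. Lemma 3.2(ii) and Theorem 5.1 complete the proof. □

**Corollary 5.1.** *Let*
$$\mathscr L=\sum_{k\ge1}\big(f_k(x)\partial_{i(k)}\big)^2+f_0(x)\partial_{i(0)}+c(x)$$
*have smooth real coefficients, and let the fields $f_k\partial_{i(k)}$, $k\ge0$, satisfy the bracket condition in $D$. At every point of $D$, and for every $\beta$, the minimax rate is given by (5.2) and (5.3), with $m=\nu_0=2$ and $\nu_k=1$ for $k\ge1$.*

*Proof.* The adjoint is again a Hörmander operator, with drift $-X_0$ plus a smooth combination of the other fields. For such operators C3 is the regularity theorem of Hörmander [11] and Rothschild and Stein [19]; see also [1, Theorem C]. □

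*Remark 5.1.* For operators of higher order, maximal hypoellipticity is characterized in [1, Theorem C] by the injectivity of an operator-valued principal symbol.

*Example 5.1.* Consider the Baouendi–Grushin operator $\Delta_t+|t|^{2l}\Delta_y$, where $t\in\mathbb R^p$, $y\in\mathbb R^q$ and $l$ is a positive integer. It is the sum of the squares of the $\partial_{t_i}$ and of constant multiples of $t^\gamma\partial_{y_j}$, $|\gamma|=l$. Let the smoothness be $\beta_t$ in each $t_i$ and $\beta_y$ in each $y_j$.

If $\beta_t\le(l+1)\beta_y$, the origin is ordinary and $\sigma=2/\beta_t$. Otherwise put $\delta=r_y^{1/(l+1)}$. Then $\mu_h\asymp(|t|+\delta)^l/r_y$, so
$$A(h)^2\asymp r_y^{q+4}\int_{|t|\le r_t}(|t|+\delta)^{-4l}\,dt .$$
The minimax rate is (5.3) with the following exponents.

| Case | $a$ | $b$ |
|---|---|---|
| $p<4l$ | $\dfrac{p+(l+1)q+4}{2(l+1)\beta_y}$ | $0$ |
| $p=4l$ | $\dfrac{q+4}{2\beta_y}$ | $\dfrac12$ |
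| $p>4l$ | $\dfrac{q+4}{2\beta_y}+\dfrac{p-4l}{2\beta_t}$ | $0$ |

For (1.3) this gives $a=7/4$ and the rate $\varepsilon^{4/11}$. For $p=4l$ the rate is not a power of $\varepsilon$.

*Example 5.2.* Take the stationary Kolmogorov operator $\partial_t^2-t\partial_y$ at the origin, with $\beta_t>3\beta_y$. Then $\mu_h^2\asymp(|t|+r_y^{1/3})/r_y$ and $A(h)\asymp r_y^{4/3}$. The minimax rate is $\varepsilon^{3\beta_y/(3\beta_y+4)}$.

## 6. Estimation without maximal hypoellipticity

On $\mathbb R^p_t\times\mathbb R_y$ consider the commuting operators $G_i=-\partial_{t_i}^2-t_i^2\partial_y^2$. The Fourier transform in $y$ turns them into harmonic oscillators. The role of null functions of such transformed operators goes back to Grushin [10]. The encoding of Diophantine equations in the spectra of oscillators appears in Kieu [13].

Let $F$ be a nonzero polynomial in $p$ variables with integer coefficients and $F(-z)=F(z)$. Write
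$$P(z)=F(z)\prod_iz_i^2=\sum_\alpha e_\alpha z^\alpha,\qquad M=\deg P,$$
and define
$$\mathscr L_F=\sum_\alpha e_\alpha G^\alpha(-\partial_y^2)^{(M-|\alpha|)/2},\qquad Q=2M+\frac{p+2}2 .$$
This operator has polynomial coefficients over $\mathbb Z$ and is formally self-adjoint. It is homogeneous of order $2M$ under $(t,y)\mapsto(\delta t,\delta^2y)$.

**Theorem 6.1.** *Let $\beta=(1,\dots,1,\frac14)$. The minimax rate for $\mathscr L_F$ at the origin is $\varepsilon^{1/(1+Q)}$ if $F$ has a zero in $\{1,5,9,\dots\}^p$, and $\varepsilon^{1/(1+2Q)}$ otherwise.*

*Proof.* Let $\varphi_k$, $k\in\{0,1,\dots\}^p$, be the orthonormal Hermite functions. Call $k$ even if all its components are even. For $\eta\neq0$,
$$\mathscr L_F\big[e^{i\eta y}\varphi_k(|\eta|^{1/2}t)\big]=|\eta|^MP(2k+1)\,e^{i\eta y}\varphi_k(|\eta|^{1/2}t). \tag{6.1}$$
Fix $\chi\in C_c^\infty(O)$ equal to one near $0$.

*Case 1: $F(2k+1)\ne0$ for all even $k$.* Since $\partial_y=[\partial_{t_1},t_1\partial_y]$, the operator has the form (5.1), with $m=2M$ and the fields $\partial_{t_i}$ and $t_i\partial_y$ of weight one. Here $\mu_h\asymp(|t|+h^2)/h^4$. As $4M>p$, we get $A(h)\asymp h^{2Q}$, and Theorem 5.1 gives the upper bound.

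For the lower bound, let $\zeta$ be smooth, even and supported in $1\le|\eta|\le2$, with $\int\zeta=1$. For such $\eta$ expand
$$e^{-h^2|z|^2/|\eta|}=\sum_{k\ \rm even}c_k(\eta)\varphi_k(z),\qquad\text{and put}\qquad v_\eta=\sum_{k\ \rm even}\frac{c_k(\eta)}{P(2k+1)}\varphi_k .$$
We have $|c_k|\le\|\varphi_k\|_{L_1}\le C\prod(1+k_i)^{1/2}$. Since $F(2k+1)$ is a nonzero integer, $|P(2k+1)|\ge\prod(1+k_i)^2$. Hence $\|v_\eta\|\le C$. Define
$$U(T,Y)=\int e^{i\eta Y}\zeta(\eta)|\eta|^{-M}v_\eta(|\eta|^{1/2}T)\,d\eta,\qquad u(t,y)=h^{4M}U(t/h^2,y/h^4).$$
The function $u$ is real. Plancherel's theorem and (6.1) give
$$\|u\|\le Ch^{2Q},\qquad\mathscr L_Fu=e^{-|t|^2/h^2}\int e^{i\eta y/h^4}\zeta(\eta)\,d\eta .$$
Thus $\mathscr L_Fu(0)=1$ and $ch\mathscr L_Fu\in\Sigma$.

It remains to cut off $u$. Division by $P(2k+1)$ is a contraction on the span of the even Hermite functions, and it commutes with $H=-\Delta+|z|^2$. Also $\|z^\alpha\partial^\gamma v\|\le C\|H^lv\|$ when $|\alpha|+|\gamma|\le2l$. Therefore
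$$\|z^\alpha\partial_z^\gamma\partial_\eta^jv_\eta\|\le Ch^{-|\alpha|-|\gamma|-1-p/2}.$$
Multiplying $U$ by $Y$ amounts to one integration by parts in $\eta$, which produces at worst the operator $z\cdot\partial_z$. So each factor $T_i$ costs $h^{-1}$ and each factor $Y$ costs $h^{-2}$. In the original variables,
$$\|t^\alpha y^j\partial^\gamma u\|=O\big(h^{|\alpha|+2j-C_\gamma}\big),$$
where $C_\gamma$ does not depend on $\alpha$ or $j$. Every Sobolev norm of $(1-\chi)u$ is therefore smaller than any power of $h$. Lemma 3.2(ii) applies to $u_h=\chi u$.

*Case 2: $F(2k+1)=0$ for some even $k$.* For $\beta'=(1,\dots,1,\frac12)$, homogeneity gives $\sigma=2M$. Also $\sigma_0=2M$, since for $|\alpha|=M$ the coefficient of $\partial_t^{2\alpha}$ is $e_\alpha$. We have $\Sigma(\beta',L',O)\subset\Sigma$ for small $L'$, so Theorem 4.1(b) gives the lower bound $\varepsilon^{1/(1+Q)}$.

For the upper bound, note that $\int\varphi_k\ne0$ because $k$ is even. Put $\varphi=\varphi_k/\int\varphi_k$. Let $\omega\in C_c^\infty(\mathbb R)$ be even and equal to one near $0$, and set
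$$\vartheta(y)=\frac1{2\pi}\int e^{i\eta y}\omega(\eta)\,d\eta,\qquad K(t,y)=\varphi(t)\vartheta(y),$$
$$\Psi(t,y)=\frac1{2\pi}\int e^{i\eta y}\big(\omega(\eta/4)-\omega(\eta)\big)|\eta|^{p/2}\varphi(|\eta|^{1/2}t)\,d\eta .$$
These are real Schwartz functions. We have $\mathscr L_F\Psi=0$ by (6.1), and $\int\Psi\,dt=4\vartheta(4y)-\vartheta(y)$.

Write $f_{[\delta]}=\delta^{-p-2}f(t/\delta,y/\delta^2)$. Choose $J$ with $2^{-J}\asymp h$, and put
$$g=K_{[h]}+\sum_{j=0}^{J-1}\Psi_{[2^{-j}h]} .$$
The integral in $t$ telescopes. With $\delta=2^{-J}h\asymp h^2$, we obtain
$$\|\mathscr L_F^*g\|=Ch^{-Q},\qquad\iint|t|\,|g|\le Ch,\qquad\int g\,dt=\delta^{-2}\vartheta(y/\delta^2).$$
All Schwartz seminorms of $(1-\chi)g$ are smaller than any power of $h$. Let $g_h=\chi g/\int\chi g$, and split
$$\Theta(t,y)-\Theta(0,0)=[\Theta(t,y)-\Theta(0,y)]+[\Theta(0,y)-\Theta(0,0)].$$
The first bracket is $O(|t|)$ and contributes $O(h)$ to the bias of $g_h$. The second is $O(|y|^{1/4})$ and does not depend on $t$, so it contributes $O(\delta^{1/2})=O(h)$. Lemma 3.2(i) applies with $h^Q$ in place of $A(h)$. □

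*Remark 6.1.* Every $\mathscr L_F$ satisfies C1 and C2, and in Case 2 the rate (5.3) is not optimal. So C3 cannot be omitted from Theorem 5.2.

*Remark 6.2.* For nondeficient operators the rate is insensitive to the type of the equation and to its lower-order terms [2]. At degenerate points both can matter. The polynomials $z_1^2+z_2^2$ and $z_1^2-z_2^2$ give different rates. For $p=1$, the operators $G^4+cG^2\partial_y^2$ all have the same principal part, yet the rate is $\varepsilon^{2/21}$ for $c=1$ and $\varepsilon^{1/20}$ for $c=2$.

**Corollary 6.1.** *No algorithm computes, from the coefficients of $\mathscr L_F$, the rational exponent of its minimax rate at the origin for $\beta=(1,\dots,1,\frac14)$.*

*Proof.* Let $f$ be an integer polynomial in $p-1$ variables. Put $f_1(z)=4^{\deg f}f((z_1-1)/4,\dots,(z_{p-1}-1)/4)$ and
$$F(z)=(z_p^2-1)^2+f_1(z_pz_1,\dots,z_pz_{p-1})^2 .$$
Then $F$ is even and has integer coefficients. It has a zero in $\{1,5,9,\dots\}^p$ exactly when $f$ has a zero in nonnegative integers. By Theorem 6.1 the exponent decides this question. By Matiyasevich's theorem [15], no algorithm does so. □

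## 7. Concluding remarks

At ordinary points the rate depends only on which coefficients of $\mathscr L$ are nonzero. Under C1–C3 it is determined at every point by the integral (5.2). This integral involves the fields, their weights and $m$, but not the coefficients $c_I$ in (5.1). In all the cases solved here the minimax rate is attained by a linear estimator, which uses knowledge of $\beta$.

We have not determined the rate at every degenerate point of every operator, and Corollary 6.1 rules out an algorithmic answer in that generality. Two natural classes remain open at their degenerate points: Hörmander operators whose fields are not parallel to the axes, and equations of mixed type such as Tricomi's. For these, our results give upper bounds only.
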